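# How Gaussian Must the Features Be? Limits of Weak-to-Strong Generalization via Benign Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Sahai showed that, with Gaussian features, an interpolating student can become asymptotically perfect from the hard pseudolabels of a teacher that is barely better than chance. We determine which tails this phenomenon tolerates. Among features with concentrated norms and a mild smoothness property, it holds for every subgaussian law, with no independence between coordinates. For every $\alpha<2$, it fails for some law with tails $e^{-t^\alpha}$. In our examples the teacher keeps its Gaussian advantage over chance, and its logits train an asymptotically perfect student. Its hard labels, however, make the student learn any prescribed direction in the spiked subspace, so the student's error can tend to $1$. For subexponential features we locate the exact polynomial threshold: hard labels are always safe if the teacher's advantage is above $n^{-1/2}$, where $n$ is the teacher's sample size, and can fail below it.

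## 1 Introduction

In weak-to-strong generalization (Burns et al., 2023), a strong model is trained on the predictions of a weak one and ends up outperforming it. Wu and Sahai (2024) proved an extreme form of this effect. In their spiked Gaussian model, both learners interpolate their training data, the teacher's accuracy tends to $1/2$, and the student's tends to $1$. They suggested that Gaussianity could be relaxed to subgaussianity, and remarked that replacing hard labels by logits changes only constants.

The student in this model amplifies a signal of vanishing size. A central limit theorem for the teacher's score therefore cannot justify the Gaussian assumption, because its error term may be far larger than the signal. This leads to our question: for which feature distributions does the student amplify the truth, rather than the error term? We first review the closest work.

**Weak-to-strong generalization.** Many later analyses concern regression on the teacher's real-valued outputs (Ildiz et al., 2025; Medvedev et al., 2025; Wu et al., 2026; Zeinalpour and Najafi, 2026), where the effect studied here does not arise. Lang et al. (2024) treat hard labels under an expansion assumption. We know of no earlier analysis of hard labels from a near-chance interpolating teacher with general dependent features.

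**Failures of Gaussian universality.** Gaussian predictions can fail when feature norms do not concentrate (Zhou et al., 2023), or when a low-dimensional projection remains non-Gaussian in the limit (Mai and Liao, 2024; Wen et al., 2025). In our example, norms concentrate, the favored features are exactly Gaussian, and the teacher's score at a typical test point obeys the central limit theorem. The failure appears only at the second stage of training.

**Moments of subgaussian vectors.** Diakonikolas et al. (2024) used Talagrand's comparison theorem to control moment tensors of arbitrary subgaussian vectors. Chen and Sanz-Alonso (2026) proved moment bounds for polynomials of such vectors. Our Lemma C.2 is an estimate of this kind. We prove the version we need and claim no novelty for it.

### 1.1 Contributions

Under the regularity conditions of Section 2.2, we prove three things.

1. Tail exponent $2$ is the exact limit of the Wu–Sahai success theorem. It extends to all subgaussian features and fails for every smaller exponent.
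2. For subexponential features, the threshold for universality is a teacher advantage of $n^{-1/2}$.
3. Logits succeed for all of these laws. Taking their sign can change the student's limiting error from $0$ to $1$.

The main tool is a formula for what the hard labels say about the favored features (Proposition B.1).

## 2 Preliminaries and setup

### 2.1 Weak-to-strong setup

We use the subset ensemble of Wu and Sahai, rescaled so that unfavored features have variance one. The teacher sees $n$ labeled points and the student sees $m=\lfloor n^u\rfloor$ further points, with $u>1$.

Fix exponents $p>1$, $0\le r<1$ and $0<q<p-r$. The student has $s\sim n^r$ favored features of variance $\lambda\sim n^{p-q-r}$, and $d\sim n^p$ unfavored features. Exponents $(p_w,q_w,r_w)$ with the same constraints define the teacher's $s_w\le s$ and $\lambda_w$, and its number $D\sim n^{p_w}$ of unfavored features, with $D\le d$.

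A datapoint is a vector $g=(z,h)\in\mathbb R^s\times\mathbb R^d$. Let $x$ be the first $D$ coordinates of $h$. The strong features, weak features and label are
$$(\sqrt\lambda\,z,\ h),\qquad(\sqrt{\lambda_w}\,z_{\le s_w},\ x),\qquad y=\operatorname{sgn}(z_1)\in\{\pm1\}.$$
Define
$$\tau_s=p+1-2(q+r),\quad \tau_w=p_w+1-2(q_w+r_w),\quad \varepsilon=\lambda_w\sqrt{n/D}\sim n^{\tau_w/2},\quad\beta=\mathbb E|z_1|.$$
For Gaussian $g$, the teacher's advantage over chance has order $\varepsilon$ when $\tau_w<0$.

### 2.2 Data model

We write *w.o.p.* for probability $1-n^{-\omega(1)}$ and *w.h.p.* for probability $1-o(1)$.

**Definition 1 (Regular features).** Let $1\le\alpha\le2$. A sequence of laws for $g$ is *$\alpha$-regular* if, for some constant $K$:

- **(R1) Moments.** $\mathbb Eg=0$, $\mathbb Egg^\top=I$ and $\mathbb E[yz]=\beta e_1$.
- **(R2) Tails.** $\Pr(|\langle v,g\rangle|>t)\le2e^{-(t/K)^\alpha}$ for all unit $v$ and $t\ge0$.
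- **(R3) Norms.** W.o.p., $\big||x|^2-D\big|\le\sqrt D\log^Kn$ and $\big||h|^2-d\big|\le\sqrt d\log^Kn$.
- **(R4) Smoothness.** $\Pr(|z_1|\le t)\le Kt$ for all $t\ge 0$. Also, $|\mathbb Ee^{i\langle\xi,yx\rangle}|\le1-1/K$ whenever $|\xi|\ge1$ and $|\xi|_\infty\le1/K$.

The case $\alpha=2$ is subgaussian and $\alpha=1$ is subexponential. Wu and Sahai take $g\sim N(0,I)$, which is $2$-regular. Condition (R4) holds whenever the one-dimensional marginals of $g$ have uniformly bounded densities. It also holds for independent random signs.

### 2.3 Learning algorithm

Both models use minimum $\ell_2$-norm interpolation (MNI).

**Procedure 1.** The teacher interpolates $n$ true labels using the weak features. It then scores $m$ fresh points. Using the strong features, the student interpolates either these scores (*logits*) or their signs $\hat y$ (*hard labels*). Each model predicts the sign of its score.

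## 3 Main results

Throughout, the exponents lie in the window
$$\tau_w<0,\qquad \max\{r,\,1-\tau_s\}-\tau_w<u<p+\tau_w.\tag{W}$$

**Theorem 3.1 (Universality).** Assume (W), and let the features be $\alpha$-regular for some $\alpha\in[1,2]$.

(a) The student trained on logits has expected test error $o(1)$. The same holds with $m$ true labels.

(b) If $\alpha=2$ or $\tau_w>-1$, the student trained on hard labels has expected test error $o(1)$. Moreover, w.h.p. the teacher's accuracy is
$$\frac12+(1+o(1))\frac{\beta^2\varepsilon}{\sqrt{2\pi}}.\tag1$$

Our main result shows that both conditions in (b) are sharp.

**Theorem 3.2 (Hard labels can teach any direction).** Assume (W), let $1\le\alpha<2$, and suppose
$$\tau_w<-1-2p_w(1-1/\alpha).\tag2$$
For every sequence of unit vectors $v\in\mathbb R^s$, there are $\alpha$-regular features with $z\sim N(0,I_s)$ such that:

1. The teacher's accuracy satisfies (1), as it does for Gaussian features.
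2. The student trained on logits has expected test error $o(1)$.
3. The student trained on hard labels predicts $\operatorname{sgn}\langle v,z\rangle$ with probability $1-o(1)$.

The last student has expected error $\arccos(v_1)/\pi+o(1)$. For $v=-e_1$, this is $1-o(1)$.

For $\alpha=1$, condition (2) reads $\tau_w<-1$. The two theorems thus meet at $\varepsilon\asymp n^{-1/2}$.

**Remark 3.3 (The Gaussian regime).** The success conditions in Theorem 3.3 of Wu and Sahai include $\tau_w<0$ and
$$q_w+r_w-\min\{1-r,\tau_s\}<u<q+r.$$
These imply (W). Their lower endpoint exceeds ours by $p_w-q_w-r_w>0$. Also, $u>2(q+r)-p-\tau_w$ and $u<q+r$ give $u<p+\tau_w$.

Between the two lower endpoints, their Theorem 3.2 asserts failure, while Theorem 3.1 gives success. The discrepancy comes from a normalization. Their proof takes the teacher's coefficient vector as the direction generating the pseudolabels. In the coordinates $g$, its favored part must first be multiplied by $\sqrt{\lambda_w}$.

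**Corollary 3.4 (The exact tail exponent).** The success conclusion of Wu and Sahai's Theorem 3.3 holds, throughout its range of exponents, for all $\alpha$-regular features if and only if $\alpha=2$.

*Proof.* Sufficiency follows from Theorem 3.1 and Remark 3.3. For $\alpha<2$, choose $p_w>2\alpha/(2-\alpha)$, $r=r_w=1/2$, and
$$1+p_w(3/2-1/\alpha)<q_w+r_w<p_w,\qquad u=p_w+1,\qquad q+r=u+1,\qquad p=2u.$$
Then (2) holds and $\tau_s=-1$. The conditions in Remark 3.3 hold, as does their remaining condition $2u<p+1+q+r-q_w-r_w$. Apply Theorem 3.2. ∎

For $\alpha=1$, one such choice is $(p_w,q_w,r_w)=(3,2.25,0.5)$, $(p,q,r)=(8,4.5,0.5)$ and $u=4$.

### 3.1 Technical overview

In the window (W), the student learns the direction of the correlation between $z$ and its labels (Appendix A). The teacher's normalized score is approximately
$$\varepsilon\beta z_1+\frac1{\sqrt n}\sum_{i=1}^n\frac{y_i\langle x_i,x\rangle}{\sqrt D}.$$
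The sum is the contamination left by interpolation. It is uncorrelated with $z$, so logits always point toward $e_1$.

Hard labels respond to the median of the contamination, and skewness can move the median by order $n^{-1/2}$. Appendix B makes this precise with an Edgeworth expansion. To obtain concentration over the teacher's sample, we expand at two independent test points, a device familiar from the study of random projections (Diaconis and Freedman, 1984).

For subgaussian features, every odd term in the expansion gains a factor of about $D^{-1/2}$ in each coordinate, which makes it negligible (Appendix C). For the counterexample, we build $x$ from a random projection matrix multiplied by a sign that depends on $z$ (Appendix D). The rank of the projection controls both the tails and the skewness. The sign determines the direction the student learns.

## 4 Discussion

**Logits and hard labels.** In Theorem 3.2, the feature covariances and the teacher's leading-order advantage match the Gaussian model. Neither statistic can therefore certify that hard labels are safe. The advantage of logits already appears with two classes, and it concerns what is learned rather than how many samples are needed.

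**What remains open.** For $1<\alpha<2$, we do not settle the range $-1-2p_w(1-1/\alpha)\le\tau_w\le-1$. For $\alpha=1$, only the boundary $\tau_w=-1$ remains. We also do not know whether the characteristic function condition in (R4) can be removed.

## A Tools for analyzing interpolation

**Notation.** $\tilde O$ hides powers of $\log n$, and $\|\cdot\|$ is the operator norm on matrices. The constant $c>0$ may decrease from line to line, but depends only on the exponents. Implicit constants may also depend on $K$. We write $\mathbb E_g$ for expectation over a fresh point, with the teacher's sample fixed.

By (R2), $|\langle v,g\rangle|\le|v|\log^2n$ w.o.p. whenever $v$ is independent of $g$. Hölder's inequality gives $\beta\gtrsim1$. We often use Bessel's inequality: $|\mathbb E[\psi f]|^2\le\|\mathbb E\psi\psi^\top\|\,\mathbb Ef^2$ for a random vector $\psi$ and scalar $f$. Finally,
$$\sqrt{s/D}\le\sqrt{n/D}=\varepsilon/\lambda_w\le n^{-c}\varepsilon.\tag3$$

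Consider either learner. Write $N$ for its sample size, $k$ for its unfavored dimension, $\Lambda$ for its favored variance, and $\mu=\Lambda N/k$. In both cases $N/k\le n^{-c}$. If its data matrix is $(\sqrt\Lambda Z,H)$ and its label vector is $\mathbf b$, then its score has coefficients
$$\frac1k(\Lambda Z^\top\mathbf a,\ H^\top\mathbf a),\qquad \mathbf a=k(\Lambda ZZ^\top+HH^\top)^{-1}\mathbf b,$$
on the coordinates of $g$ that it uses.

**Lemma A.1.** W.h.p., for all $\mathbf b$ with $|\mathbf b|=O(\sqrt N)$,
$$|H^\top\mathbf a|=O(\sqrt{Nk}),\qquad|H^\top(\mathbf a-\mathbf b)|=\tilde O\big(\sqrt{Nk}\,(\mu+\sqrt{N/k})\big),$$
$$(1+\mu)Z^\top\mathbf a/N=(I+O(n^{-c}))\,Z^\top\mathbf b/N+\tilde O(\sqrt{N/k}).$$

*Proof.* Matrix Bernstein, after truncating at $|z|^2\le s\log^4n$, gives $\|Z^\top Z/N-I\|=\tilde O(\sqrt{s/N})$ w.h.p.

For independent vectors $v_j\in\mathbb R^M$, Tropp (2016, Theorem 5.1) gives
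$$\mathbb E\Big\|\sum_jv_jv_j^\top\Big\|\lesssim\Big\|\sum_j\mathbb Ev_jv_j^\top\Big\|+\log(2M)\,\mathbb E\max_j|v_j|^2.$$
Applied to the rows of $H$, this yields $\mathbb E\|H\|^2=\tilde O(k)$. Let $H'$ be an independent copy of $H$. Applied to the columns of $HH'^\top$, conditionally on $H$, it yields $\mathbb E\|HH'^\top\|^2=\tilde O(Nk)$.

The off-diagonal part of $HH^\top$ is four times the average of its $(\mathcal J,\mathcal J^c)$ blocks over subsets $\mathcal J\subseteq[N]$. Each block is distributed as a submatrix of $HH'^\top$. Using (R3) for the diagonal, $E=HH^\top/k-I$ has norm $\tilde O(\sqrt{N/k})$ w.h.p.

It follows that $|\mathbf a|=O(\sqrt N)$ and $\|H\|=O(\sqrt k)$, which gives the first claim. The identity $\mathbf b=\mathbf a+E\mathbf a+(\Lambda/k)ZZ^\top\mathbf a$ gives the second. Multiplying it by $Z^\top/N$ gives the third. ∎

**Lemma A.2 (The teacher).** Put $\bar x=\mathbb E[yx]$. A positive multiple of the teacher's score is
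$$\langle w,g\rangle=\varepsilon\beta z_1+\frac1{\sqrt{nD}}\sum_{i=1}^n\langle y_ix_i-\bar x,\,x\rangle+\langle\Delta,g\rangle,$$
where w.h.p. $|w|=O(1)$ and $|\Delta|\le n^{-c}\varepsilon$.

*Proof.* Multiply the score by $\sqrt{D/n}$, so that $w=(\varepsilon Z^\top\mathbf a/n,\ H^\top\mathbf a/\sqrt{nD})$. By (R1) and Chebyshev, $Z^\top\mathbf b/n=\beta e_1+\tilde O(\sqrt{s/n})$ w.h.p. Apply Lemma A.1 with $\mu=\varepsilon\sqrt{n/D}$. Centering costs at most $\sqrt{n/D}$, since $|\bar x|\le1$. Now use (3). ∎

**Lemma A.3 (The student).** Suppose the student's labels are $\ell(g_j)$, where the function $\ell$ is determined by the teacher's sample. Suppose w.h.p. that $\mathbb E_g\ell^4=O(1)$ and $\mathbb E_g[z\ell]=\theta(v+o(1))$, with $|v|=1$ and $\theta\gtrsim\varepsilon$. Then w.h.p. the student's score is a positive multiple of $\langle v,z\rangle+\langle\Delta',g\rangle$, with $|\Delta'|=o(1)$.

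*Proof.* Condition (W) says that $\sqrt{s/m}$, $\sqrt{m/d}$ and $\sqrt{d/(\lambda^2m)}$ are all $O(n^{-c}\varepsilon)$. By Chebyshev, w.h.p. $|\mathbf b|=O(\sqrt m)$ and $Z^\top\mathbf b/m=\mathbb E_g[z\ell]+\tilde O(\sqrt{s/m})$.

Multiply the score by $1+1/\mu$. By Lemma A.1, its coefficient on $z$ is then $\theta(v+o(1))$. Its coefficient on $h$ has norm $O\big(\sqrt{m/d}+\sqrt{d/(\lambda^2m)}\big)=o(\varepsilon)$. ∎

**Proof of Theorem 3.1(a).** For logits, isotropy and Lemma A.2 give $\mathbb E_g[z\langle w,g\rangle]=\varepsilon\beta(e_1+o(1))$. For true labels, $\mathbb E[zy]=\beta e_1$. Apply Lemma A.3. The resulting error is $o(1)$, because $\mathbb E_g\langle\Delta',g\rangle^2=o(1)$ and $\Pr(|z_1|\le t)\le Kt$. ∎

## B Analyzing the hard labels

Let $C=\operatorname{Cov}(yx)=I-\bar x\bar x^\top$. Bessel's inequality gives $\beta^2+|\bar x|^2\le1$, so $C\succeq\beta^2I$. Define
$$Y_i=C^{-1/2}(y_ix_i-\bar x),\qquad U=\frac1{\sqrt n}\sum_{i=1}^nY_i,\qquad\hat x=\frac{C^{1/2}x}{|C^{1/2}x|},$$
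except that $\hat x=0$ when $|x|^2<D/2$. The $Y_i$ are centered and isotropic. Both $Y_i$ and $\sqrt D\hat x$ satisfy (R2) with a larger constant.

Let $\mathrm{He}_j$ be the monic Hermite polynomials. For a tuple $a=(a_1,\dots,a_l)$ of nonnegative integers, put $|a|=\sum_i a_i$ and
$$Q_a=\prod_{i=1}^l\mathrm{He}_{a_i}(\langle Y_i,\hat x\rangle).$$
Below, $\psi$ stands for either $z$ or $y$. In both cases $\mathbb E\psi\psi^\top=I$.

**Definition 2.** A sequence $\kappa\in(0,1]$ is an *asymmetry bound* if, for both choices of $\psi$ and every fixed $a$ with $|a|$ odd,
$$\sup_{|f|\le1}\ \mathbb E\,\big|\mathbb E_g[\psi f(z_1)Q_a]\big|^2=\tilde O(\kappa^2).$$

By Bessel's inequality, $\kappa=1$ is always an asymmetry bound.

**Proposition B.1.** Let the features be $\alpha$-regular with asymmetry bound $\kappa$, and put $\eta=\varepsilon+\kappa/\sqrt n$. Then w.h.p.
$$\mathbb E_g[\psi\hat y]=\sqrt{\frac2\pi}\left(\varepsilon\beta\,\mathbb E[\psi z_1]-\frac{\mathbb E[\psi\langle Y_1,\hat x\rangle^3]}{6\sqrt n}\right)+O(n^{-c}\eta).\tag4$$

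### B.1 A local expansion

Fix $k\in\{1,2\}$ test points. Call them *good* if each satisfies the bounds in (R3) and $|x_j|_\infty\le\log^2n$, and, when $k=2$, also $|\langle\hat x_1,\hat x_2\rangle|\le D^{-1/2}\log^3n$. Independent test points are good w.o.p.

Let $V=(\langle Y_1,\hat x_j\rangle)_{j\le k}$. For a multi-index $\nu$, put $c_\nu=\mathbb E_{Y_1}\prod_j\mathrm{He}_{\nu_j}(V_j)$. Let $\zeta_j$ be independent standard normals, and let $\varphi_D$ be the density of $N(0,(1+1/D)I_k)$.

**Lemma B.2.** For every $M$ there is a $J$ such that, for good test points, the density of $(\langle U,\hat x_j\rangle+\zeta_j/\sqrt D)_{j\le k}$ is within $O(n^{-M})$, in both $L^\infty$ and $L^1$, of
$$\sum_{l=0}^J\binom nl\sum_{\nu^1,\dots,\nu^l\in\mathcal I}\ \prod_{i=1}^l\frac{c_{\nu^i}}{\nu^i!\,n^{|\nu^i|/2}}\ (-\partial)^{\nu^1+\dots+\nu^l}\varphi_D.\tag5$$
Here $\mathcal I$ consists of all $\nu$ with $3\le|\nu|\le J$, together with $(1,1)$ when $k=2$.

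*Proof.* Let $\chi$ be the characteristic function of $V$. The density has Fourier transform $e^{-|\omega|^2/(2D)}\chi(\omega/\sqrt n)^n$.

Suppose $|\omega|\le\log n$. Among indices with $1\le|\nu|\le2$, only $c_{(1,1)}=\langle\hat x_1,\hat x_2\rangle$ can be nonzero. Since $V$ has bounded moments of each order, the Hermite generating function and Taylor's theorem give
$$e^{|\omega|^2/(2n)}\chi(\omega/\sqrt n)=1+R+\tilde O(n^{-(J+1)/2}),\qquad R=\sum_{\nu\in\mathcal I}\frac{c_\nu(i\omega)^\nu}{\nu!\,n^{|\nu|/2}}.$$
We have $nR=\tilde O(n^{-1/2})$. So the $n$th power is $\sum_{l\le J}\binom nlR^l+\tilde O(n^{-(J-1)/2})$, which corresponds to (5).

Suppose $\log n\le|\omega|\le\sqrt D\log n$. Then $|\chi(\omega/\sqrt n)|=|\phi(\xi)|$, where $\phi$ is the characteristic function of $yx$ and
$$\xi=n^{-1/2}\sum_j\omega_jx_j/|C^{1/2}x_j|.$$
Goodness gives $|\xi|\ge|\omega|/(2\sqrt n)$ and $|\xi|_\infty=\tilde O(|\omega|/\sqrt{nD})=o(\min\{1,|\xi|\})$. If $|\xi|\ge1$, apply (R4). Otherwise apply (R4) to the dyadic multiple of $\xi$ with norm in $[1,2)$, and iterate the standard inequality $1-|\phi(2\xi)|^2\le4(1-|\phi(\xi)|^2)$. In either case,
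$$|\phi(\xi)|^n\le e^{-\Omega(\min\{n,|\omega|^2\})}=n^{-\omega(1)}.$$

On $|\omega|>\sqrt D\log n$, the factor $e^{-|\omega|^2/(2D)}$ has integral $n^{-\omega(1)}$. So does the modulus of the transform of (5) on $|\omega|>\log n$. Fourier inversion gives the $L^\infty$ bound. By Bernstein's inequality and Gaussian decay, both functions have negligible mass outside $[-\log^2n,\log^2n]^k$. Increasing $J$ gives the $L^1$ bound. ∎

For a term of (5), define its *order* as $e=\sum_i(|\nu^i|-2)\ge0$. Its numerical weight $\binom nl\prod_i(\nu^i!\,n^{|\nu^i|/2})^{-1}$ is at most $n^{-e/2}$. In particular, the density is $O(1)$.

### B.2 Proof of Proposition B.1

**Replacing the score.** Put $S=\varepsilon\beta z_1+\langle U,\hat x\rangle+\zeta/\sqrt D$. W.o.p., $|C^{1/2}x|^2=D+\tilde O(\sqrt D)$ and $\langle U,\hat x\rangle=\tilde O(1)$. On the event of Lemma A.2, it follows that $|S-\langle w,g\rangle|\le n^{-c}\varepsilon$, except with probability $n^{-\omega(1)}$.

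The bounded density gives $\Pr(|S|\le n^{-c}\varepsilon)=O(n^{-c}\varepsilon)$. By Markov's inequality, w.h.p. $\Pr_{g,\zeta}(\hat y\ne\operatorname{sgn}S)\le n^{-c/2}\varepsilon$. Truncating each unit marginal of $\psi$ at $\log^2n$, and decreasing $c$, we obtain
$$\mathbb E_g[\psi\hat y]=F+O(n^{-c}\varepsilon),\qquad F=\mathbb E_{g,\zeta}[\psi\operatorname{sgn}S].$$

**Expanding two moments.** Let $G(t)=\int\operatorname{sgn}(t+t')\varphi_D(t')\,dt'$, with $k=1$. This function is odd and has bounded derivatives of each order. Replacing $\varphi_D$ by $(-\partial)^j\varphi_D$ gives $G^{(j)}$. Define
$$I_a=\mathbb E_g\big[\psi\,G^{(|a|)}(\varepsilon\beta z_1)\,Q_a\big].$$

Write $|F|^2$ as an expectation over two independent test points, and apply Lemma B.2. If $\nu^i=(a_i,a_i')$, independence of the $Y_i$ gives
$$\prod_ic_{\nu^i}=\mathbb E_Y[Q_a(\hat x_1)Q_{a'}(\hat x_2)].$$
Hence $\mathbb E|F|^2$ is the sum of the terms $\mathbb E\langle I_a,I_{a'}\rangle$ with the numerical weights of (5). Likewise, the case $k=1$ expresses $\mathbb EF$ as a weighted sum of the $\mathbb EI_a$. Taking $M$ large makes the errors smaller than any given power of $n$. Test points that are not good contribute $n^{-\omega(1)}$, by Cauchy–Schwarz.

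**Bounding the terms.** We have three bounds on $(\mathbb E|I_a|^2)^{1/2}$.

1. If $|a|$ is even, it is $O(\varepsilon)$. Indeed, $G^{(|a|)}$ is odd and Lipschitz, so Bessel's inequality applies.
2. If $|a|$ is odd, it is $\tilde O(\kappa)$, by definition.
3. If some $a_i=1$, it is $O(\sqrt{s/D})=O(n^{-c}\varepsilon)$. To see this, write coordinate $j$ of $I_a$ as $\langle Y_i,\mathbb E_g[\psi_jf\hat x]\rangle$, where $f$ does not involve $Y_i$ and has bounded moments. Its mean square is $O(1/D)$, by isotropy of $Y_i$, Bessel's inequality and $\|\mathbb E\hat x\hat x^\top\|=O(1/D)$.

Call a term of $\mathbb E|F|^2$ negligible if it is $O(n^{-c}\eta^2)$. Terms containing $(1,1)$ are negligible by bound 3. For the others, $l\le e$ and $|a|+|a'|\equiv e\pmod 2$.

- If $|a|$ and $|a'|$ are even, the term is $O(n^{-e/2}\varepsilon^2)$. Only $e=0$ remains.
- If exactly one is odd, the term is $\tilde O(n^{-e/2}\varepsilon\kappa)$, so only $e=1$ remains. Bounds 1 and 3 remove $(2,1)$ and $(1,2)$. This leaves $(3,0)$ and $(0,3)$, each with weight $1/(6\sqrt n)$.
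- If both are odd, the term is $\tilde O(n^{-e/2}\kappa^2)$, so only $e=2$ remains. Bounds 2 and 3 remove terms with an entry equal to $1$. This leaves $\{\nu^1,\nu^2\}=\{(3,0),(0,3)\}$, which contributes $\frac{1-1/n}{36n}|\mathbb EI_{(3)}|^2$.

Put $F_*=I_\emptyset+\mathbb EI_{(3)}/(6\sqrt n)$, so that $|F_*|=\tilde O(\eta)$. We have shown that $\mathbb E|F|^2=|F_*|^2+O(n^{-c}\eta^2)$. Bounds 1 and 2 also give $\mathbb EF=F_*+\tilde O(\eta/n)$. Therefore $\mathbb E|F-F_*|^2=O(n^{-c}\eta^2)$, and w.h.p. $F=F_*+O(n^{-c/4}\eta)$.

Finally, $G(t)=G'(0)t+O(|t|^3)$ and $G'''(t)=G'''(0)+O(t^2)$. Both $G'(0)$ and $-G'''(0)$ equal $\sqrt{2/\pi}+O(1/D)$. Since $Y_1$ is centered, $\mathbb E_{Y_1}Q_{(3)}=\mathbb E_{Y_1}\langle Y_1,\hat x\rangle^3$. Substituting into $F_*$ gives (4). ∎

## C Subgaussian features

In the next two lemmas, $X\in\mathbb R^D$ satisfies (R2) with $\alpha=2$. It need not be centered. Here $\tilde O$ hides powers of $\log D$.

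We use two standard facts, in which $\Gamma$ is a standard Gaussian vector.

- **Talagrand's comparison** (Vershynin, 2018, Sections 8.5–8.6). If $T$ is a symmetric subset of the unit ball, then $\sup_{v\in T}\langle v,X\rangle\lesssim\mathbb E\sup_{v\in T}\langle v,\Gamma\rangle+t$ with probability at least $1-2e^{-t^2}$.
- **Gaussian matrix series** (Tropp, 2015, Theorem 4.1.1). If $R\times R'$ matrices satisfy $\sum_i A_iA_i^\top\preceq I$ and $\sum_i A_i^\top A_i\preceq I$, then $\mathbb E\|\sum_i\Gamma_iA_i\|\le\sqrt{2\log(R+R')}$.

**Lemma C.1.** Let $f\in\mathbb R^R$ and $f'\in\mathbb R^{R'}$ be functions of $X$ with identity second moment matrices and norms at most $D^{O(1)}$. Then
$$\mathcal E:=\sum_{i,j,b}(\mathbb E X_if_jf'_b)^2\lesssim\min\big\{D\min(R,R'),\ \max(R,R')\log D\big\}.$$
The first bound does not require bounded norms.

*Proof.* Bessel's inequality in $b$ gives $\mathcal E\le\mathbb E|X|^2|f|^2$. Alternatively, Bessel's inequality in $i$ bounds each $\sum_i(\mathbb EX_if_jf_b')^2$ by $O(\mathbb Ef_j^2f_b'^2)$. We will use the first form, for vectors truncated so that $|X|=O(\sqrt D)$, and we assume this truncation in the present lemma. It gives $\mathcal E\lesssim DR$, and symmetrically $\mathcal E\lesssim DR'$.

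For the second bound, put $A_i=\mathbb E[X_iff'^\top]$. For $\theta>0$, define
$$B=\theta I+\theta^{-1}\sum_i A_iA_i^\top,\qquad B'=\theta I+\theta^{-1}\sum_i A_i^\top A_i,\qquad\tilde A_i=B^{-1/2}A_iB'^{-1/2}.$$
Since $B,B'\succeq\theta I$, both $\sum_i\tilde A_i\tilde A_i^\top$ and $\sum_i\tilde A_i^\top\tilde A_i$ are at most $I$. Take $\theta$ to be a large multiple of $\sqrt{\log D}$. The two facts above give $\|\sum_i X_i\tilde A_i\|\le\theta/2$, except with probability below any prescribed power of $D$. All quantities involved are polynomially bounded, so
$$\mathcal E=\mathbb E\Big[f^\top\Big(\sum_iX_iA_i\Big)f'\Big]\le\frac\theta2\sqrt{\operatorname{tr}B\operatorname{tr}B'}+1\le\frac{\mathcal E}2+\frac{\theta^2}2\max(R,R')+1.\qquad∎$$

**Lemma C.2.** For fixed $k$, the matrix $M_k=\mathbb E[X^{\otimes k}(X^{\otimes k})^\top]$ satisfies $\|M_k\|=\tilde O(D^{\lfloor k/2\rfloor})$.

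*Proof.* A net argument gives $|X|=O(\sqrt D)$ except with probability $e^{-D}$. Setting $X=0$ on the exceptional event preserves (R2) and changes $M_k$ by $o(1)$. So we may assume $|X|=O(\sqrt D)$, as Lemma C.1 requires.

Let $\sigma_{k,1}\ge\sigma_{k,2}\ge\cdots$ be the eigenvalues of $M_k$, and write $[t]=\operatorname{dist}(t,2\mathbb Z)$. We prove by induction on $k$ that, for integers $R=D^t\in[1,D^k]$,
$$R\,\sigma_{k,R}=\tilde O\big(D^{(k+t-[t-k])/2}\big).\tag6$$
Taking $R=1$ proves the lemma. The case $k=0$ is immediate. The power of $D$ in (6) is at least $R$, so we may assume $\sigma_{k,R}\ge1$.

Let $f_1,\dots,f_R$ be the coordinates of $X^{\otimes k}$ along the top eigenvectors of $M_k$, normalized in $L^2$. Define $f'_b$ in the same way from all nonzero eigenvalues of $M_{k-1}$. Then
$$R\,\sigma_{k,R}\le\sum_{j\le R}\big|\mathbb Ef_jX^{\otimes k}\big|^2=\sum_b\sigma_{k-1,b}\sum_{i,j}(\mathbb EX_if_jf'_b)^2.$$
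Indices with $\sigma_{k-1,b}\le1/D$ contribute $O(R)$, by the first bound of Lemma C.1. Split the others into $O(\log D)$ blocks $R'\le b<2R'$, and write $R'=D^{t'}$. On each block, $f$ and $f'$ are polynomially bounded. With $\delta=|t-t'|$, Lemma C.1 gives
$$\mathcal E=\tilde O\big(D^{(t+t'+\min\{\delta,2-\delta\})/2}\big).$$
Now $\min\{\delta,2-\delta\}=1-|\delta-1|\le1-[t-t'-1]$. By the induction hypothesis, the block contributes
$$\tilde O\big(D^{(k+t-[t'-k+1]-[t-t'-1])/2}\big).$$
The triangle inequality for $[\,\cdot\,]$ proves (6). ∎

**Proof of Theorem 3.1(b).** Suppose $\alpha=2$. We claim that $\kappa=\sqrt{s/D}$ is an asymmetry bound.

For odd $|a|$, $Q_a$ is a fixed linear combination of monomials $\prod_i\langle Y_i,\hat x\rangle^{k_i}$ of odd total degree $k$. Such a monomial contributes $\langle T,\bigotimes_iY_i^{\otimes k_i}\rangle$ to coordinate $j$ of $\mathbb E_g[\psi fQ_a]$, where $T=\mathbb E[\psi_jf\,\hat x^{\otimes k}]$.

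Bessel's inequality and Lemma C.2, applied to $\sqrt D\hat x$, give $|T|^2=\tilde O(D^{(k-1)/2-k})$. Applying Lemma C.2 to the subgaussian vector $(Y_1,\dots,Y_l)$ gives
$$\mathbb E\Big\langle T,\bigotimes_iY_i^{\otimes k_i}\Big\rangle^2=\tilde O(D^{(k-1)/2})\,|T|^2=\tilde O(1/D).$$
Summing over $j$ proves the claim.

If instead $\tau_w>-1$, use $\kappa=1$. In both cases $\kappa/\sqrt n\le n^{-c}\varepsilon$. The cubic term in (4) is $\tilde O(\kappa/\sqrt n)$, by Definition 2 with $a=(3)$. Hence w.h.p.
$$\mathbb E_g[z\hat y]=\sqrt{2/\pi}\,\varepsilon\beta\,(e_1+o(1)),\qquad\mathbb E_g[y\hat y]=\sqrt{2/\pi}\,\varepsilon\beta^2(1+o(1)).$$
The second identity is (1). The first gives vanishing student error by Lemma A.3, as in part (a). ∎

## D Constructing the counterexample

### D.1 A skewed vector with light tails

Identify $\mathbb R^{D_0}$, where $D_0=N(N+1)/2-1$, with the traceless symmetric $N\times N$ matrices under the Frobenius inner product. Let $P$ be a uniformly random orthogonal projection of rank $L\le N/4$. Put
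$$W=\gamma\Big(P-\frac LNI\Big),\qquad\gamma^2=\frac{D_0}{L(1-L/N)}\asymp\frac{N^2}L.$$

**Lemma D.1.** Let $A$ be traceless and symmetric, with $\|A\|_F\le1$.

1. $W$ is centered and isotropic, and $|W|^2=D_0$.
2. If $L\ge N^{2-2/\alpha}$, then $W$ satisfies (R2).
3. For fixed odd $k$, $|\mathbb E\langle A,W\rangle^k|\lesssim\|A\|/\sqrt L$.
4. $|\mathbb EW^{\otimes3}|^2\gtrsim N^3/L$.

*Proof.* **(1)** The mean and norm are direct calculations. Conjugation by orthogonal matrices acts irreducibly on traceless symmetric matrices. The covariance is therefore scalar, and its trace is $D_0$.

**(2)** Put $V=\langle A,W\rangle=\gamma\operatorname{tr}(AP)$, and write $P=OP_0O^\top$ with $O$ Haar in $SO(N)$. Haar measure satisfies a log-Sobolev inequality with constant $O(1/N)$ in the Frobenius metric (Meckes, 2019, Chapter 5). Since $V$ is $2\gamma$-Lipschitz in $O$,
$$\Pr(|V|>t)\le2e^{-\Omega(t^2L/N)}.$$

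Next, realize $P$ as the projection onto the column span of an $N\times L$ standard Gaussian matrix $\Xi$. Rotational invariance gives $\mathbb E[\Xi\Xi^\top\mid P]=NP$. Thus $V$ is a conditional expectation of $(\gamma/N)\operatorname{tr}(A\Xi\Xi^\top)$. Jensen's inequality and the chi-squared moment generating function give $\mathbb Ee^{\theta V}\le e^{O(\theta^2)}$ for $|\theta|$ up to a small multiple of $\sqrt L$. Hence
$$\Pr(|V|>t)\le2e^{-\Omega(\min\{t^2,\,t\sqrt L\})}.$$
This suffices for $t\le\sqrt L$. For larger $t$, combine the two tail bounds using
$$\max\{t\sqrt L,\ t^2L/N\}\ge(t\sqrt L)^{2-\alpha}(t^2L/N)^{\alpha-1}=t^\alpha L^{\alpha/2}N^{1-\alpha}\ge t^\alpha.$$

**(3)** For $i<j$, let $E_{ij}=e_ie_j^\top-e_je_i^\top$. Let $\partial_{ij}$ differentiate along $O\mapsto e^{tE_{ij}}O$, so that $\partial_{ij}P=[E_{ij},P]$. For symmetric $B$, direct calculation gives
$$\sum_{i<j}\partial_{ij}^2P=-2NP+2LI,\qquad\sum_{i<j}\big(\operatorname{tr}(B\,\partial_{ij}P)\big)^2=2\|[P,B]\|_F^2.$$
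Integration by parts against Haar measure now yields
$$\mathbb EV^k=(k-1)\,\mathbb E[V^{k-2}T],\qquad T=\frac{\gamma^2}N\|[P,A]\|_F^2.$$
The case $k=2$ shows that $\mathbb ET\le1$.

We have $\|[P,A]\|_F^2=2\operatorname{tr}(PA^2)-2\operatorname{tr}(PAPA)$. Its derivatives are $\operatorname{tr}(B\,\partial_{ij}P)$ with $B=2A^2-4APA$, and $\|[P,B]\|_F\le12\|A\|\,\|PA\|_F$. Since $\mathbb E\|PA\|_F^2\le L/N$, the Poincaré inequality on $SO(N)$ gives
$$\operatorname{Var}T\lesssim\frac{\gamma^4}{N^2}\cdot\frac1N\cdot\|A\|^2\frac LN\asymp\frac{\|A\|^2}L.$$
The moments of $V$ are bounded, by the second tail bound above. Therefore
$$|\mathbb EV^k|\le(k-1)|\mathbb EV^{k-2}|+O(\|A\|/\sqrt L).$$
Induct from $\mathbb EV=0$.

**(4)** The trilinear form $\operatorname{tr}(A_1A_2A_3)$ on $N\times N$ matrices has Frobenius norm $N^{3/2}$. Its pairing with $W^{\otimes3}$ is the constant
$$\operatorname{tr}W^3=\gamma^3L(1-L/N)(1-2L/N)\asymp N^3/\sqrt L.$$
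Apply Cauchy–Schwarz. ∎

### D.2 Proof of Theorem 3.2

**The features.** Let $N$ be maximal with $D_0\le D$, so $N\asymp\sqrt D$. For a small constant $\delta>0$, put
$$L=\lceil n^{-1/2-3\delta}/\varepsilon\rceil,\qquad\rho=n^{-2\delta}.$$
By (2), we can choose $\delta$ so that $L/N^{2-2/\alpha}\to\infty$. We also require $3\delta<c$, where $c$ is the constant in Proposition B.1. This is possible because $c$ does not depend on the law. By (3), $L\lesssim N/n$.

With independent standard Gaussian vectors $\Gamma_1\in\mathbb R^{D_0}$ and $\Gamma_2\in\mathbb R^{D-D_0}$, set
$$X=\big((W+\Gamma_1)/\sqrt2,\ \Gamma_2\big).$$

Let $z\sim N(0,I_s)$, so $\beta=\sqrt{2/\pi}$. Fix a bounded function $f_0$ with $\mathbb E[yf_0(z_1)]=1$ and $\mathbb E[z_1f_0(z_1)]=0$. A linear combination of $\operatorname{sgn}(t)\mathbf 1_{|t|\le1}$ and $\operatorname{sgn}(t)\mathbf 1_{|t|>1}$ works. Define
$$f_v(z)=\operatorname{sgn}\langle v,z\rangle-\mathbb E[y\operatorname{sgn}\langle v,z\rangle]\,f_0(z_1).$$
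Then $\mathbb E[yf_v]=0$ and $\mathbb E[zf_v]=\beta v$. Draw a sign $\sigma$ with $\mathbb E[\sigma\mid z]=\rho y-f_v(z)/C_0$, where $C_0=2+2\|f_0\|_\infty$. This gives
$$\mathbb E[y\sigma]=\rho,\qquad\mathbb E[z\sigma]=\rho\beta e_1-\beta v/C_0.\tag7$$
Take $X$ independent of $(z,\sigma)$ and set $x=\sigma X$. Fill the remaining coordinates of $h$ with independent standard Gaussians.

**Regularity.** Conditions (R1) and (R2) follow from Lemma D.1 and $\mathbb EX=0$. Condition (R3) follows from Gaussian concentration and
$$|X|^2=\tfrac12(D_0+|\Gamma_1|^2)+\langle W,\Gamma_1\rangle+|\Gamma_2|^2.$$
Condition (R4) holds because $z_1$ is Gaussian and $|\mathbb Ee^{i\langle\xi,yx\rangle}|\le e^{-|\xi|^2/4}$.

**The asymmetry bound.** Here $\bar x=0$ and $C=I$. So $Y_i=y_i\sigma_iX_i$ and $\hat x=\sigma\hat X$, where $\hat X=X/|X|$ w.o.p. For odd $|a|$,
$$\mathbb E_g[\psi f(z_1)Q_a]=\pm\,\mathbb E[\psi f(z_1)\sigma]\ \mathbb E_X\prod_i\mathrm{He}_{a_i}(\langle X_i,\hat X\rangle).$$
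The first factor has norm at most $1$. In the second, replacing $\hat X$ by $X/\sqrt D$ costs $\tilde O(D^{-1/2})=o(1/L)$ in $L^2$. By polarization, the result is a fixed linear combination of odd moments $\mathbb E_X\langle B,X\rangle^k$. Each $B$ is $D^{-1/2}$ times a fixed linear combination of the $X_i$.

W.o.p. $|B|=O(1)$, and the matrix part $A$ of $B$ has $\|A\|=O(L^{-1/2})$. The latter holds because $\|W\|\le\gamma$ and, w.o.p., $\|\Gamma_1\|=O(\sqrt N)$. Given $B$, the variable $\langle B,X\rangle$ is $\langle A,W\rangle/\sqrt2$ plus an independent centered Gaussian of bounded variance. Its odd moments are thus $O(1/L)$, by Lemma D.1(3). The exceptional event is negligible, by Cauchy–Schwarz.

Hence $\kappa=1/L$ is an asymmetry bound. The same argument shows that $m_3:=\mathbb E\langle X_1,\hat X\rangle^3=O(1/L)$. In the other direction, Lemma D.1(4) gives
$$m_3=\frac{|\mathbb EX^{\otimes3}|^2}{D^{3/2}}+o(1/L)=\frac{|\mathbb EW^{\otimes3}|^2}{8D^{3/2}}+o(1/L)\gtrsim\frac1L.$$
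Consequently $m_3/\sqrt n\asymp\varepsilon n^{3\delta}$.

**What the two models learn.** We have $\eta\asymp\varepsilon n^{3\delta}$, so the error in (4) is $o(\varepsilon)$. By independence, $\mathbb E[\psi\langle Y_1,\hat x\rangle^3]=\rho\,m_3\,\mathbb E[\psi\sigma]$. Thus w.h.p.
$$\mathbb E_g[\psi\hat y]=\sqrt{\frac2\pi}\left(\varepsilon\beta\,\mathbb E[\psi z_1]-\frac{\rho\,m_3}{6\sqrt n}\,\mathbb E[\psi\sigma]\right)+o(\varepsilon).$$

For $\psi=y$, equation (7) shows that the second term is $O(\rho^2\varepsilon n^{3\delta})=O(\varepsilon n^{-\delta})$. The first term dominates, which proves claim 1. Claim 2 is Theorem 3.1(a).

For $\psi=z$, the second term dominates. By (7),
$$\mathbb E_g[z\hat y]=\theta(v+o(1)),\qquad\theta\asymp\rho\,\varepsilon n^{3\delta}=\varepsilon n^\delta.$$
By Lemma A.3, w.h.p. the student's score is a positive multiple of $\langle v,z\rangle$ plus a term that vanishes in $L^2$. Since $\langle v,z\rangle$ is standard Gaussian, claim 3 follows. Finally, $\operatorname{sgn}\langle v,z\rangle$ and $\operatorname{sgn}z_1$ disagree with probability $\arccos(v_1)/\pi$. ∎
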